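# Small integral flows need large monotone circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lingas and Persson detect a flow of value $k$ in an $n$-vertex network with $2^k n^{O(1)}$ additions and multiplications, letting the unwanted monomials cancel in characteristic two. We show that cancellation cannot be dispensed with. For $k\le n^{1/9}$, the smallest monotone circuits deciding whether a unit-capacity network has a flow of value $k$ have size $n^{\Theta(k)}$. The lower bound holds for undirected and for acyclic networks, and it allows arbitrary nondecreasing real gates of fan-in two. In particular, $(\min,\max,+)$ circuits need $n^{\Omega(\log n)}$ gates even to approximate the minimum cost of a flow of value $\Theta(\log n)$. We also show that enumerating all small cuts is not optimal: for fixed $k$, monotone Boolean circuits of size $n^{2k/3+O(1)}$ suffice for the decision problem.

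## 1 Introduction

Maximum flow and minimum-cost flow are among the central problems of combinatorial optimization [2]. They are particularly easy when the value $k$ of the sought flow is small, since $k$ augmenting path computations then suffice [2, 6].

For $k=1$, the two problems amount to reachability and shortest paths. These are solved by *monotone* recurrences of polynomial size, over $(\vee,\wedge)$ and $(\min,+)$ respectively. For larger $k$, the known efficient methods are not monotone. An augmenting path may take back flow that has been sent earlier. The parallel algorithm of Lingas and Persson [12] evaluates a sum over sets of $k$ walks by a dynamic program of size $2^kn^{O(1)}$, and obtains an $RNC^2$ algorithm for $k=O(\log n)$. Their recurrences only add and multiply, but they are correct because intersecting sets of walks cancel in characteristic two.

It is natural to ask whether some other recurrence of size $2^kn^{O(1)}$, or of size $f(k)n^{O(1)}$ for any function $f$, works without cancellation. For matchings of size $k$, colour-coding [3] yields such a recurrence. For flows, the obvious monotone method tests reachability after the deletion of each set of $k-1$ edges, and it has size $n^{\Theta(k)}$.

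In this paper, we answer the question in the negative. For $7\le k\le n-2$, we prove that every monotone circuit deciding whether a unit-capacity network has a flow of value $k$ has size at least

$$\left(\frac{c_0\,n}{k^8\ln^3 n}\right)^{(k-1)/10},$$

where $c_0>0$ is an absolute constant. The gates may be arbitrary nondecreasing real functions of two arguments. The bound applies to directed and undirected networks, to edge-disjoint and vertex-disjoint paths, and to approximating the minimum cost of a flow of value $k$ within any factor. On the positive side, we construct monotone Boolean circuits of size $n^{(2/3+o(1))k+O(1)}$ for the decision problem when $k=n^{o(1)}$.

Consequently, for $k\le n^{1/9}$ the decision problem has monotone size $n^{\Theta(k)}$ and monotone Boolean depth $\Theta(k\log n+\log^2 n)$. The latter is also the running time obtained in [12]. Thus monotone circuits can match that time for the decision problem, but only with $n^{\Theta(k)}$ gates in place of $2^kn^{O(1)}$ processors.

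**Related work.** Razborov [17] proved a superpolynomial monotone lower bound for bipartite perfect matching. Cavalar, Göös, Riazanov, Sofronova and Sokolov [5] made it exponential, and Rao [15] improved it to $2^{\Omega(\sqrt n)}$. Embedding a $k\times k$ matching instance gives the bound $2^{\Omega(\sqrt k)}$ for flows of value $k$. Such an embedding can never give more than $2^{O(k)}$. Hence it cannot exclude size $f(k)n^{O(1)}$, or polynomial size for $k=O(\log n)$. We know of no earlier lower bound for this problem in which the exponent of $n$ grows with $k$. For $k=1$, the monotone depth was determined by Karchmer and Wigderson [11]. For $(\min,+)$ circuits as a model of dynamic programming, see [10].

Monotone real circuits were introduced in [14]; see also [9]. Our lower bound follows the general plan of Garg, Göös, Kamath and Sokolov [7]: discard a few inputs at each gate, and then walk from the output to a variable. We borrow the density increment from query-to-communication lifting [8], branching sets in the spirit of Raz and McKenzie [16], and the removal of negations and repeated sampling from work on robust sunflowers [4, 13]. In lifting with the index gadget, one side holds pointers and the other holds tables. Here each side plays both roles, since the paths point into the two shores of a cut while the cut edges point into the paths. Handling both at once is the main new step. The upper bound combines the sampling of vertices [18] with the sampling of edge sets [19].

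**Organization.** Section 2 fixes the notation and the circuit models. In Section 3, we show that a well spread family of tuples of paths can be routed across a random cut through prescribed edges. Section 4 derives the lower bound, and Section 5 gives the upper bound. Section 6 draws the consequences for depth, minimum-cost flows and polynomials.

## 2 Terminology

We write $[n]=\{1,\dots,n\}$. The *density* of a set $A$ in a finite set $B$ is $|A\cap B|/|B|$. For $X\subseteq\Omega^N$, a coordinate $\tau\in N$ and $\omega\in\Omega$, the *slice* $X|_{\tau,\omega}\subseteq\Omega^{N\setminus\{\tau\}}$ consists of the members of $X$ with value $\omega$ at $\tau$, with that coordinate deleted.

A *network* is a simple graph on $n$ vertices with a source $s$, a sink $t$ and unit capacities. It is encoded by a Boolean variable $y_e$ for each potential edge $e$. It has a flow of value $k$ iff it has $k$ edge-disjoint $s$–$t$ paths, iff every $s$–$t$ cut has at least $k$ edges [6]. The *$k$-flow problem* asks whether this is the case. It has four variants: the network is directed or undirected, and the paths are required to be edge-disjoint or internally vertex-disjoint.

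A *monotone real circuit* is a nonempty sequence of gates. Each gate applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to variables, constants or earlier gates. The last gate is the output, and the *size* is the number of gates. The circuit *separates* one class of inputs from another if its output on every input of the first class exceeds its output on every input of the second. It *decides* a problem if it separates the positive instances from the negative ones.

A *monotone Boolean circuit* uses only $\wedge$ and $\vee$ of fan-in two and the constants $0,1$. By repeated squaring, reachability has such circuits of size $n^{O(1)}$ and depth $O(\log^2 n)$.

## 3 Routing disjoint paths through prescribed edges

Let $\Lambda$ be the undirected graph with layers

$$V_0=\{s\},\quad V_1,\dots,V_{2\ell},\quad V_{2\ell+1}=\{t\}$$

and all edges between consecutive layers. Each inner layer has $m$ vertices. In this section and the next, a *path* of $\Lambda$ has exactly one vertex in each layer. Paths are *disjoint* if they share only $s$ and $t$.

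A *link* is an edge between $V_{2i-1}$ and $V_{2i}$ for some $i\in[\ell]$. We identify it with a pair $(i,\omega)$, where $\omega\in\Omega=\mathbb Z_m^2$. A path is determined by its links, so it is an element of $\Omega^\ell$. An $r$-tuple of paths is an element of $\Omega^{[r]\times[\ell]}$.

For an integer $\kappa\ge1$, a set $X$ of $r$-tuples of paths is *$\kappa$-spread* if there is a random tuple $z$ with values in $X$ such that

$$\Pr[z_I=p]\le \left(\kappa/|\Omega|^{\ell}\right)^{|I|}$$

for every $I\subseteq[r]$ and every tuple $p$ of paths indexed by $I$.

We need a related property that survives prescribing a link. Fix a positive integer $q$. A *list assignment* for a set $N$ of coordinates is an array $W\in\Omega^{N\times[q]}$. For $c\in[q]^N$ and $X\subseteq\Omega^N$, put

$$W[c]=(W_{\tau,c_\tau})_{\tau\in N},\qquad X[W]=\{c\in[q]^N: W[c]\in X\}.$$

We call $X$ *$(\alpha,\delta)$-robust* if, with probability at least $\alpha$ over a uniform $W$, the set $X[W]$ has density at least $\delta$ in $[q]^N$.

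**Lemma 1.** *If $X$ is $\kappa$-spread and $q=10r\kappa$, then $X$ is $(\frac12,\frac12\kappa^{-r})$-robust.*

*Proof.* Let $f(p)=|\Omega|^{r\ell}\Pr[z=p]$, and let $F(W)$ be the average of $f(W[c])$ over all $c$. Then $\mathbb E F=1$. Expand $f$ in the characters $\xi$ of the group $\Omega^{[r]\times[\ell]}$. Write $\operatorname{supp}\xi$ for the set of coordinates on which $\xi$ is nontrivial.

Suppose that $c$ and $c'$ agree exactly on a set $A$ of coordinates. Then $W[c]$ and $W[c']$ are uniform, equal on $A$, and independent elsewhere. Hence

$$\mathbb E_W\, f(W[c])f(W[c'])=\sum_{\operatorname{supp}\xi\subseteq A}|\hat f(\xi)|^2 .$$

Averaging over $c$ and $c'$ gives $\mathbb E F^2=\sum_\xi q^{-|\operatorname{supp}\xi|}|\hat f(\xi)|^2$.

For $I\subseteq[r]$, let $f_I$ be the average of $f$ over the paths outside $I$. It is nonnegative, has mean one, and is at most $\kappa^{|I|}$. Therefore

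$$\sum_{\operatorname{supp}\xi\subseteq I\times[\ell]}|\hat f(\xi)|^2=\mathbb E f_I^2\le\kappa^{|I|}.$$

Group the characters according to the set $I$ of paths that their support meets. Since $|\operatorname{supp}\xi|\ge|I|$, we get

$$\mathbb E F^2\le\sum_{I\subseteq[r]}(\kappa/q)^{|I|}=(1+\kappa/q)^r\le\exp(1/10)<9/8 .$$

By Chebyshev's inequality, $F(W)\ge1/2$ with probability at least $1/2$. The function $f$ vanishes outside $X$ and is at most $\kappa^r$. So for each such $W$, the density of $X[W]$ is at least $\kappa^{-r}/2$. ∎

The next lemma is a standard fact about dense sets. Its bound does not depend on the number of coordinates.

**Lemma 2.** *Let $\Sigma$ be a finite alphabet, let $Z\subseteq\Sigma^N$ have density $\delta>0$, and let $0<\eta<1$. At most $2\eta^{-2}|\Sigma|\ln(1/\delta)$ pairs $(\tau,\omega)$ give a slice $Z|_{\tau,\omega}$ of density less than $(1-\eta)\delta$.*

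*Proof.* Call these pairs bad, and let their number be $\beta|\Sigma|$. For a uniform $z\in\Sigma^N$, let $B$ count the coordinates $\tau$ such that $(\tau,z_\tau)$ is bad. Then $B$ is a sum of independent indicators, $\mathbb E B=\beta$, and $\mathbb E[B\mid z\in Z]\le(1-\eta)\beta$. By Jensen's inequality and $1-\exp(-\eta)\ge\eta-\eta^2/2$,

$$\exp(-\eta(1-\eta)\beta)\le\mathbb E[\exp(-\eta B)\mid z\in Z]\le\delta^{-1}\exp\big(-(\eta-\eta^2/2)\beta\big).$$

Thus $\eta^2\beta/2\le\ln(1/\delta)$. ∎

**Lemma 3.** *Let $X\subseteq\Omega^N$ be $(\alpha,\delta)$-robust, where $\alpha,\delta>0$, and let $0<\eta<1/2$. The slice $X|_{\tau,\omega}$ is $((1-2\eta)\alpha,\delta/2)$-robust for all but at most*

$$|\Omega|\left(8\eta^{-1}\ln(1/\delta)+2\eta^{-2}\ln(1/\alpha)\right)$$

*pairs $(\tau,\omega)$.*

*Proof.* Let $\mathcal W$ be the set of list assignments $W$ for which $X[W]$ has density at least $\delta$. Let $\gamma\ge\alpha$ be the density of $\mathcal W$. For $(\tau,j,\omega)\in N\times[q]\times\Omega$, define

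$$p(\tau,j,\omega)=\Pr[W\in\mathcal W\mid W_{\tau,j}=\omega],$$

$$p'(\tau,j,\omega)=\Pr\big[W\in\mathcal W\text{ and }X[W]|_{\tau,j}\text{ has density}<\delta/2\ \big|\ W_{\tau,j}=\omega\big].$$

By Lemma 2 applied to $\mathcal W$, at most $2\eta^{-2}|\Omega|\ln(1/\alpha)$ triples have $p<(1-\eta)\gamma$.

For each $W\in\mathcal W$, Lemma 2 applied to $X[W]$ shows that at most $8q\ln(1/\delta)$ of its slices have density less than $\delta/2$. Hence the sum of $p'$ over all triples is at most $8\gamma q|\Omega|\ln(1/\delta)$. So at most $8\eta^{-1}q|\Omega|\ln(1/\delta)$ triples have $p'>\eta\gamma$.

Exclude a pair $(\tau,\omega)$ if each of its $q$ triples is of one of these two kinds. The number of excluded pairs is within the stated bound. Any other pair has an index $j$ with $p-p'\ge(1-2\eta)\alpha$.

Condition on $W_{\tau,j}=\omega$, and let $W'$ be $W$ without the list at $\tau$. Then $W'$ is uniform, and $X[W]|_{\tau,j}=(X|_{\tau,\omega})[W']$. This set has density at least $\delta/2$ with probability at least $p-p'$. ∎

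Let $\mathbf e=(e_1,\dots,e_r)$ be a tuple of links, where $e_a=(i_a,\omega_a)$. Let $X_{\mathbf e}$ arise from $X$ by slicing at the coordinate $(a,i_a)$ with the value $\omega_a$, for each $a\in[r]$. It describes the tuples in $X$ whose $a$-th path uses $e_a$ for every $a$. We call $\mathbf e$ *admissible* for $X$ if $X_{\mathbf e}[W]\neq\emptyset$ with probability at least $1/4$.

An *$M$-tree of height $r$* is a nonempty set of $r$-tuples with the following property. Every proper prefix of a member, including the empty prefix, has more than $M$ extensions by one term that are again prefixes of members.

**Lemma 4.** *Let $X$ be $\kappa$-spread, $q=10r\kappa$ and $M=64r^2m^2\ln(4\kappa)$. Every $M$-tree of height $r$ over the set of links contains a tuple admissible for $X$.*

*Proof.* Put $\eta=1/(4r)$. For $0\le a\le r$, put

$$\alpha_a=\tfrac12(1-2\eta)^a\ge\tfrac14,\qquad \delta_a=2^{-a-1}\kappa^{-r}\ge(4\kappa)^{-r}.$$

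By Lemma 1, $X$ is $(\alpha_0,\delta_0)$-robust. Suppose that slicing according to a prefix $(e_1,\dots,e_{a-1})$ of the tree has left an $(\alpha_{a-1},\delta_{a-1})$-robust set. By Lemma 3, all but at most

$$m^2\left(32r^2\ln(4\kappa)+32r^2\ln4\right)\le M$$

choices of a link $e_a$ for the $a$-th path leave an $(\alpha_a,\delta_a)$-robust set. The tree offers more than $M$ choices, so we can continue. After $r$ steps we have an admissible tuple. ∎

A *colouring* $\chi$ assigns $0$ or $1$ to each vertex of $\Lambda$, with $\chi(s)=0$ and $\chi(t)=1$. Let $G_\chi$ consist of the monochromatic edges of $\Lambda$. A link is *crossing* if its earlier endpoint has colour $0$ and its later endpoint has colour $1$.

**Lemma 5.** *Let $X$ consist of $r$-tuples of disjoint paths, let $\mathbf e$ be admissible for $X$, and let $m=4rqD$ for a positive integer $D$. With probability at least*

$$1-(3/4)^D-2\ell\exp(-m/8),$$

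*a uniform colouring $\chi$ has the following property. If all links of $\mathbf e$ are crossing, then some $(P_1,\dots,P_r)\in X$ satisfies $P_a\subseteq G_\chi+e_a$ for every $a$.*

*Proof.* Consider a tuple $(P_1,\dots,P_r)\in X$ with $e_a\in P_a$ for all $a$. Form the conjunction stating, for each $a$, that the inner vertices of $P_a$ before $e_a$ have colour $0$ and those after $e_a$ have colour $1$. The endpoints of $e_a$ are left out. Since the paths are disjoint, no variable $\chi(v)$ occurs twice in a conjunction. It suffices to show that the disjunction $\varphi$ of all these conjunctions holds with the stated probability.

Replacing $\neg\chi(v)$ by $\chi(v)$ throughout $\varphi$ cannot increase this probability. Indeed, once the other variables are fixed, $\varphi$ has the form

$$\varphi_0\vee(\chi(v)\wedge\varphi_1)\vee(\neg\chi(v)\wedge\varphi_2)$$

with constants $\varphi_i\in\{0,1\}$. If $\varphi_0=1$, nothing changes. If $\varphi_0=0$, the probability changes from $(\varphi_1+\varphi_2)/2$ to $\max(\varphi_1,\varphi_2)/2$.

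Remove all negations in this way. It remains to bound the probability that a uniform set $U$ of inner vertices contains the endpoints of all links of some member of $X_{\mathbf e}$. Call a set with this property *good*.

Draw $D$ independent list assignments for the coordinates of $X_{\mathbf e}$. Let $U_0$ be the set of endpoints of all listed links. By admissibility, $U_0$ is good with probability at least $1-(3/4)^D$. It has at most $rqD=m/4$ vertices in each inner layer.

Add uniformly chosen vertices to get a set $U_1\supseteq U_0$ with exactly $m/4$ vertices in each inner layer. The distribution of $U_1$ is invariant under permuting each layer separately. So $U_1$ is uniform among such sets.

By Hoeffding's inequality, $U$ has at least $m/4$ vertices in each inner layer, except with probability at most $2\ell\exp(-m/8)$. Conditioned on this event, a random choice of $m/4$ of its vertices in each layer is distributed as $U_1$. Supersets of good sets are good, and the lemma follows. ∎

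## 4 Separating disjoint paths from small cuts

Our positive inputs consist of $k$ disjoint paths. Our negative inputs consist of $G_\chi$ and $k-1$ crossing links. Each path needs its own link to get across the cut, so a negative input cannot contain all $k$ paths. We shall show that each gate of a small circuit keeps track of only a fraction of the paths and of the links. The other paths and links can be rearranged so that the tracked paths always get across.

A *system* is a tuple $x=(x_1,\dots,x_k)$ of disjoint paths of $\Lambda$. As an input to a circuit, it stands for the union of these paths. For $J\subseteq[k]$, a *$J$-fibre* is the set of all systems that agree with a given system on the paths indexed by $J$.

Fix an integer $\theta\ge2$. A nonempty subset $\mathcal X$ of a $J$-fibre $\Phi$ is *$J$-free* if, for every $J'\supseteq J$, its density in each $J'$-fibre inside $\Phi$ is at most $\theta^{|J'\setminus J|}$ times its density in $\Phi$.

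**Lemma 6.** *Let $w\ge0$ be an integer. Every set $B$ of systems of density greater than $\theta^{-(w+1)}$ contains a $J$-free set with $|J|\le w$.*

*Proof.* Choose $J$ and a $J$-fibre $\Phi$ maximizing $\theta^{-|J|}|B\cap\Phi|/|\Phi|$. The choice $J=\emptyset$ shows that the maximum exceeds $\theta^{-(w+1)}$. Hence $|J|\le w$. By maximality, $B\cap\Phi$ is $J$-free. ∎

**Lemma 7.** *Let $m\ge4k\ell$ and let $\mathcal X$ be $J$-free. For each $x\in\mathcal X$, choose an arbitrary $r$-element set $Q(x)\subseteq[k]\setminus J$. Then the tuples $(x_j)_{j\in Q(x)}$, each listed in increasing order of $j$, form a $2k\theta$-spread set.*

*Proof.* Let $x$ be uniform in $\mathcal X$, and let $I'\subseteq[k]\setminus J$. A $(J\cup I')$-fibre has density at most $(m-k)^{-2\ell|I'|}$ in a $J$-fibre. Moreover, $(1-k/m)^{2\ell}\ge1/2$. So $x_{I'}$ takes any given value with probability at most $(2\theta/m^{2\ell})^{|I'|}$.

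For $I\subseteq[r]$, the entries of the selected tuple indexed by $I$ come from one of at most $k^{|I|}$ sets $I'$ of size $|I|$. A union bound completes the proof. ∎

A set $B$ of tuples *carries* a tree if every member of the tree is a subsequence of some member of $B$.

**Lemma 8.** *Let $E$ be a finite set, and let $0<M/|E|\le\varepsilon\le1$. If $B\subseteq E^p$ carries no $M$-tree of height $r$, then its density is at most $2^p\varepsilon^{p-r+1}$.*

*Proof.* We use induction on $p$. If $r=0$, then $B$ is empty. If $r>p$, the bound is at least one. Otherwise, consider the slices of $B$ at the first coordinate. None of them carries an $M$-tree of height $r$, and at most $M$ of them carry one of height $r-1$. So the density of $B$ is at most

$$\varepsilon\cdot2^{p-1}\varepsilon^{p-r}+2^{p-1}\varepsilon^{p-r+1}=2^p\varepsilon^{p-r+1}.\qquad∎$$

We now fix the parameters. For $k\ge7$ and an integer $b\ge2$, put

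$$h=k-1,\quad w=\lfloor h/6\rfloor,\quad r=2w,\quad L=\lceil\ln n\rceil,\quad \theta=b^3,\quad \kappa=2k\theta,$$

$$q=10r\kappa,\quad \ell=2^{14}r^2Lb,\quad D=8k\ell L,\quad m=4rqD .$$

Let $M$ be as in Lemma 4. The graph $\Lambda$ has $2\ell m+2=O(k^8L^3b^5)$ vertices.

**Lemma 9.** *Suppose that $2\ell m+2\le n$. A monotone real circuit that separates the systems from the subgraphs of $\Lambda$ having an $s$–$t$ cut of at most $h$ edges has more than $b^{h/2}/2$ gates.*

*Proof.* Suppose that the gates are $g_1,\dots,g_S$, where $S\le b^{h/2}/2$. By composing $g_S$ with a threshold function, we may assume that it equals $1$ on all systems and $0$ on all inputs of the second class. We refer to gates, variables and constants as *nodes*.

*Step 1: discarding systems.* We define sets of systems $\mathcal A_0\supseteq\dots\supseteq\mathcal A_S$, starting with all systems. For $x\in\mathcal A_i$, we also define a set $J(x,g_i)\subseteq[k]$ of at most $w$ *tracked* paths. For a variable $y_e$, let $J(x,y_e)=\{j:e\in x_j\}$, which has at most one element. A constant tracks no paths.

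Given $\mathcal A_{i-1}$, consider each $J$ with $|J|\le w$ and each $J$-fibre $\Phi$. If $\mathcal A_{i-1}\cap\Phi$ contains a $J$-free set, let $\mathcal X(i,J,\Phi)$ be such a set on which the minimum of $g_i$ is as large as possible.

Keep $x\in\mathcal A_{i-1}$ in $\mathcal A_i$ if, for some such $J$ and the $J$-fibre $\Phi$ of $x$, this set is defined and

$$g_i(x')\ge g_i(x)\quad\text{for all }x'\in\mathcal X(i,J,\Phi).\tag{1}$$

Let $J(x,g_i)$ be a smallest such $J$.

The systems discarded at $g_i$ contain no $J$-free set with $|J|\le w$. Indeed, a member of such a set with the least value of $g_i$ would have been kept. By Lemma 6, their density is at most $\theta^{-(w+1)}\le b^{-h/2}$. Thus every $\mathcal A_i$ has density at least $1/2$.

Since $1/2>1/\theta$, Lemma 6 also shows that $\mathcal A_{S-1}$ contains an $\emptyset$-free set. The output is constant on systems, so

$$J(x,g_S)=\emptyset\quad\text{for all }x\in\mathcal A_S.\tag{2}$$

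*Step 2: choosing the colouring.* Consider a set $\mathcal X(i,J,\Phi)$, and let $g',g''$ be the arguments of $g_i$. For each $x'$ in this set, choose an $r$-element set $Q(x')\subseteq[k]\setminus J$ such that

$$J(x',g')\cup J(x',g'')\subseteq J\cup Q(x').\tag{3}$$

The left side is defined because $x'\in\mathcal A_{i-1}$. The choice is possible because $r=2w$ and $k\ge3w$. Let $X(i,J,\Phi)$ be the set of tuples $(x'_j)_{j\in Q(x')}$. It is $\kappa$-spread by Lemma 7.

Nothing so far depends on a colouring. Apply Lemma 5 to every set $X(i,J,\Phi)$ and every tuple $\mathbf e$ admissible for it. There are at most $n^k$ choices for each of $i$, $J$ and $\mathbf e$, and at most $m^{2\ell w}\le n^{k\ell/3}$ choices for $\Phi$. This gives at most $n^{k\ell}$ cases. In each case the failure probability is at most

$$\exp(-D/4)+n\exp(-D)\le2n^{-2k\ell}.$$

Furthermore, each colour occurs at least $m/4$ times in every inner layer, except with probability at most $4\ell\exp(-m/8)\le 2n^{-2k\ell}$. Hence we can fix a colouring $\chi$ that is balanced in this sense and has the property of Lemma 5 in all the cases.

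Let $E$ be the set of its crossing links. We have $|E|\ge\ell m^2/16$, and $\ln(4\kappa)\le L$ because $4\kappa\le m\le n$. Therefore $M/|E|\le1/(16b)$.

A tuple $\sigma\in E^h$ will stand for the graph $G_\chi+\sigma_1+\dots+\sigma_h$. The colour classes form an $s$–$t$ cut of at most $h$ edges in this graph, so $g_S(\sigma)=0$.

*Step 3: discarding cuts.* We define $E^h=\mathcal B_0\supseteq\dots\supseteq\mathcal B_S$. Keep $\sigma\in\mathcal B_{i-1}$ in $\mathcal B_i$ if, for every $w$-element set $I\subseteq[h]$, the set

$$\{\sigma'\in\mathcal B_{i-1}:\ \sigma'_I=\sigma_I,\ \ g_i(\sigma')\le g_i(\sigma)\}\tag{4}$$

carries an $M$-tree of height $r$.

Fix $I$ and $\sigma_I$. Among the tuples with these entries that fail the test for $I$, take one with the largest value of $g_i$. Its set (4) contains all the others, so together they carry no $M$-tree of height $r$. Apply Lemma 8 to the $h-w$ coordinates outside $I$, average over $\sigma_I$, and sum over $I$. Since $3w\le h/2$, the tuples discarded at $g_i$ have density at most

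$$4^h(16b)^{-(h-3w+1)}\le b^{-h/2}.$$

Hence $\mathcal B_S\ne\emptyset$.

*Step 4: walking to a variable.* Call a pair $(x,\sigma)\in\mathcal A_0\times\mathcal B_0$ a *witness* at a node $g$ if:

- (a) $g(x)>g(\sigma)$;
- (b) for each $j\in J(x,g)$ there is an $a\in[h]$ with $x_j\subseteq G_\chi+\sigma_a$;
- (c) if $g=g_i$, then $x\in\mathcal A_i$ and $\sigma\in\mathcal B_i$.

By (2), every pair in $\mathcal A_S\times\mathcal B_S$ is a witness at the output. By (a), there is no witness at a constant. There is none at a variable $y_e$ either. There, (a) says that $e$ belongs to $x$ but not to the graph $\sigma$, while (b) says that the whole path of $x$ through $e$ lies in that graph. We obtain a contradiction by showing that a witness $(x,\sigma)$ at $g_i$ yields a witness at one of the arguments of $g_i$.

Let $J=J(x,g_i)$, and let $\Phi$ be the $J$-fibre of $x$. Choose a $w$-element set $I\subseteq[h]$ that contains, for each $j\in J$, an index $a$ as in (b). Since $\sigma\in\mathcal B_i$, the set (4) carries an $M$-tree of height $r$. By Lemma 4, this tree contains a tuple $\mathbf e$ admissible for $X(i,J,\Phi)$. Let $\sigma'$ be a member of (4) that has $\mathbf e$ as a subsequence.

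All links of $\mathbf e$ are crossing. So, by the choice of $\chi$, there is an $x'\in\mathcal X(i,J,\Phi)$ whose paths indexed by $Q(x')$ lie in $G_\chi+e_1,\dots,G_\chi+e_r$ respectively. Also, $x'_J=x_J$ and $\sigma'_I=\sigma_I$. By (3), the pair $(x',\sigma')$ satisfies (b) at both arguments of $g_i$. It satisfies (c) at both, since it belongs to $\mathcal A_{i-1}\times\mathcal B_{i-1}$.

Finally, (1) and (4) give

$$g_i(x')\ge g_i(x)>g_i(\sigma)\ge g_i(\sigma').$$

The gate is nondecreasing, so $(x',\sigma')$ satisfies (a) at one of its arguments. ∎

Choosing $b$ as large as possible, we obtain the main result.

**Theorem 1.** *There is a constant $c_0>0$ such that the following holds for $7\le k\le n-2$. Suppose that a monotone real circuit separates the undirected $n$-vertex networks having $k$ internally vertex-disjoint $s$–$t$ paths from those having an $s$–$t$ cut of fewer than $k$ edges. Then its size is at least*

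$$\left(\frac{c_0\,n}{k^8\ln^3 n}\right)^{(k-1)/10}.$$

*Proof.* If $2\ell m+2>n$ already for $b=2$, then $n=O(k^8L^3)$. In this case the bound is at most one for a sufficiently small $c_0$.

Otherwise, take the largest $b$ with $2\ell m+2\le n$. Then $b^5=\Omega(n/(k^8L^3))$. Embed $\Lambda$ in the vertex set, and set the variables of all other edges to zero. By Lemma 9 and $h\ge6$, the size exceeds $b^{h/2}/2\ge(b^5/4)^{h/10}$. ∎

The theorem applies directly to both undirected variants of the $k$-flow problem. Its proof uses only subgraphs of $\Lambda$. By orienting $\Lambda$ from $s$ to $t$, we get the same bound for both directed variants, even on acyclic networks.

## 5 Detecting disjoint paths without enumerating cuts

Enumerating cuts takes about $n^{k-1}$ reachability tests for vertex-disjoint paths, and about $n^{2(k-1)}$ for edge-disjoint paths. In this section we reduce the exponent to roughly $2k/3$ in both cases.

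Our circuit first narrows each of the $k$ paths down to a segment of at most about $n^{2/3}$ edges. It then trades the segments, one at a time, for coarse descriptions of their edges. The pair of endpoints of a segment and the description of an edge each take about $n^{2/3}$ values, so the trade does not increase the number of states.

We treat edge-disjoint paths in directed networks. Let $H$ be a set of vertices containing $s$ and $t$, and let $\mathcal C$ be a family of sets of potential edges. For an ordered pair $\pi$ of distinct vertices, let $\mathrm{Reach}_\pi(e\mapsto a_e)$ state that the edges $e$ with $a_e=1$ contain a path from the first vertex of $\pi$ to the second.

Below, the $\pi_i$ range over ordered pairs of distinct vertices of $H$, and the $C_i$ range over $\mathcal C$. Put $A_0(C_1,\dots,C_k)=1$. For $j=1,\dots,k$, put

$$A_j(\pi_1,\dots,\pi_j;C_{j+1},\dots,C_k)=\mathrm{Reach}_{\pi_j}(e\mapsto a_e).$$

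Here $a_e=0$ if $e\in C_{j+1}\cup\dots\cup C_k$, and otherwise

$$a_e=y_e\wedge\bigvee_{C_j\in\mathcal C:\ e\in C_j}A_{j-1}(\pi_1,\dots,\pi_{j-1};C_j,\dots,C_k).$$

Next, put $B_k=A_k$. For $j=k-1,\dots,0$, put

$$B_j(\pi_1,\dots,\pi_j)=\mathrm{Reach}_{(s,t)}\big(\pi\mapsto B_{j+1}(\pi_1,\dots,\pi_j,\pi)\big),$$

where reachability is taken on the vertex set $H$. The output is $B_0$.

**Lemma 10.** *For any $H$ and $\mathcal C$, if $B_0=1$ then the network has a flow of value $k$.*

*Proof.* Let $U$ be a vertex set with $s\in U$ and $t\notin U$. Every path from $s$ to $t$ has a step leaving $U$. By unfolding $B_0,\dots,B_{k-1}$, we therefore find pairs $\pi_1,\dots,\pi_k$, each leaving $U$, with $A_k(\pi_1,\dots,\pi_k)=1$.

Now unfold $A_k,\dots,A_1$. At stage $j$, the path joining the pair $\pi_j$ contains an edge $e_j$ of the network that leaves $U$ and lies outside $C_{j+1}\cup\dots\cup C_k$. We also obtain a set $C_j\ni e_j$ for which $A_{j-1}$ holds. For $i>j$ we have $e_i\in C_i$ and $e_j\notin C_i$. So the edges $e_1,\dots,e_k$ are distinct, and every $s$–$t$ cut has at least $k$ edges. ∎

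Let $\lambda=\lceil n^{2/3}\rceil$. Form $H$ from $s$, $t$ and $\lceil3(n/\lambda)\ln n\rceil$ independent uniform vertices. Form $\mathcal C$ from $\lceil3k(k+3)\lambda\ln n\rceil$ independent random sets, each containing every potential edge independently with probability $1/(k\lambda)$.

**Lemma 11.** *For each network having a flow of value $k$, we have $B_0=1$ with probability at least $1-2/n$.*

*Proof.* Fix edge-disjoint simple paths $P_1,\dots,P_k$ from $s$ to $t$. The vertices of $H$ divide them into *segments*. There are at most $kn\le n^2$ runs of $\lambda$ consecutive vertices on the paths, and $H$ misses a given run with probability at most $n^{-3}$. So all segments have at most $\lambda$ edges, except with probability at most $1/n$. Fix such an $H$.

Choose one segment $R_j$ of each $P_j$, and an edge $e$ of $R_1\cup\dots\cup R_k$. There are at most $n^{k+2}$ such choices. A given random set contains $e$ and no other edge of this union with probability at least $1/(3k\lambda)$. Hence, except with probability at most $1/n$, the family $\mathcal C$ has such a set for every choice. Assume that it does.

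Let $\pi_j$ be the pair of endpoints of $R_j$. We claim that $A_j(\pi_1,\dots,\pi_j;C_{j+1},\dots,C_k)=1$ whenever $C_{j+1},\dots,C_k$ avoid $R_1,\dots,R_j$. This is clear for $j=0$. For $j>0$, each edge $e\in R_j$ lies in some $C_j\in\mathcal C$ that avoids $R_1,\dots,R_{j-1}$. By induction, $a_e=1$ along $R_j$, which proves the claim.

Thus $B_k=1$ for every choice of segments. The segments of $P_{j+1}$ lead from $s$ to $t$. So, by downward induction, $B_j=1$ for every choice of segments of $P_1,\dots,P_j$. In particular, $B_0=1$. ∎

**Theorem 2.** *For $1\le k<n$, each variant of the $k$-flow problem has monotone Boolean circuits of size*

$$\big(O(k^2n^{2/3}\log^2n)\big)^k\,n^{O(1)}.$$

*For $k=n^{o(1)}$, this is $n^{(2/3+o(1))k+O(1)}$.*

*Proof.* The recurrences define at most $2(k+1)\max(|H|^2,|\mathcal C|)^k$ values. Each is obtained from earlier ones with $n^{O(1)}$ monotone gates. Both $|H|^2$ and $|\mathcal C|$ are $O(k^2n^{2/3}\log^2n)$.

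As in [1], take the disjunction of $n^2$ independent copies. By Lemma 10, it accepts no negative instance. By Lemma 11, for $n\ge4$ it rejects a given positive instance with probability at most $2^{-n^2}$. There are fewer than $2^{n^2}$ instances, so some choice of the copies is correct on all of them.

The other variants reduce to this one in the usual way. We replace an undirected edge by two opposite edges. For vertex-disjoint paths, we also split each inner vertex into two vertices joined by a fixed edge. ∎

## 6 Minimum-cost logarithmic flow needs cancellation

We first combine the bounds for the decision problem.

**Theorem 3.** *For $1\le k\le n^{1/9}$, each variant of the $k$-flow problem has monotone circuit size $n^{\Theta(k)}$, with either Boolean or real gates. Its monotone Boolean depth is $\Theta(k\log n+\log^2n)$.*

*Proof.* The upper bound on size is Theorem 2. For $k\ge7$, the lower bound follows from Theorem 1, since $n/(k^8\ln^3n)=n^{\Omega(1)}$. For $k\le6$, it suffices that the answer depends on $\Omega(n)$ variables.

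The size bound implies depth $\Omega(k\log n)$. Next, fix $k-1$ paths of length two from $s$ to $t$, and delete all other edges at their middle vertices. What remains is $s$–$t$ connectivity on $n-k+1$ vertices. This requires monotone Boolean depth $\Omega(\log^2n)$, even in the undirected case [11].

For the upper bound on depth, reduce to the directed edge-disjoint variant. Take a balanced conjunction, over all sets of $k-1$ potential edges, of reachability after their deletion. ∎

The lower bound carries over to costs. It covers, in particular, all circuits over $\min$, $\max$ and $+$.

**Theorem 4.** *Let $7\le k\le n-2$, $\rho\ge1$ and $C=\lfloor2\rho n\rfloor+1$. Suppose that a monotone real circuit reads edge costs from $\{1,C\}$ in the complete unit-capacity network on $n$ vertices. If its output always lies between the minimum cost of a flow of value $k$ and $\rho$ times that cost, then its size is at least the bound of Theorem 1.*

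*Proof.* Given a graph $G$, assign cost $1$ to its edges and cost $C$ to all other edges. If $G$ has $k$ internally vertex-disjoint $s$–$t$ paths, they have fewer than $2n$ edges in total, so the output is less than $C$. If $G$ has a cut of fewer than $k$ edges, then at least one unit of any flow of value $k$ crosses it outside $G$. So the output is at least $C$.

Replace every gate $\psi(u,v)$ by $-\psi(-u,-v)$, and negate the constants. The new circuit is monotone, and it computes the negated output from the negated costs. The negated cost of $e$ is $(C-1)y_e-C$. This is nondecreasing in $y_e$, so it can be absorbed into the gates that read it. Theorem 1 now applies. ∎

**Corollary 1.** *For $k=\Theta(\log n)$, every $(\min,\max,+)$ circuit that computes the minimum cost of a flow of value $k$, or approximates it within a polynomial factor, has size $n^{\Omega(\log n)}$. This holds even for unit capacities and positive integral costs polynomially bounded in $n$.*

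Finally, we return to polynomials. Say that a polynomial in the edge variables *detects* a variant of the $k$-flow problem if, for every network $G$, setting the variables outside $G$ to zero leaves a nonzero polynomial exactly when $G$ is a positive instance.

**Corollary 2.** *Let $7\le k\le n-2$. Suppose that a circuit over $+$ and $\times$, with nonnegative real constants, computes a polynomial that detects a variant of the $k$-flow problem. Then its size is at least the bound of Theorem 1.*

*Proof.* The polynomial has nonnegative coefficients. At the characteristic vector of $G$, it is therefore positive for positive instances and zero for negative ones. All intermediate values are nonnegative, so each product $uv$ can be replaced by the nondecreasing function $\max(u,0)\max(v,0)$. This gives a monotone real circuit deciding the problem. ∎

The formulation in [12] has $k$ sources and $k$ sinks. It is covered by replacing each of $s$ and $t$ in $\Lambda$ with $k$ copies that share their edge variables.

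## 7 Final remarks

We have shown that flows of value $k$ have no monotone circuits of size $f(k)n^{O(1)}$, for any function $f$.

The constant in the exponent remains open. For fixed $k$, our bounds on the monotone size are $n^{(k-1)/10-o(1)}$ and $n^{2k/3+O(1)}$. The lower bound pays separately for the tracked paths and for the restricted cut edges, whereas the circuit of Section 5 trades one for the other. Closing the gap may require an argument that accounts for both together.
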